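# Exact Compressive Domain Filtering with Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the cost of applying an arbitrary linear filter after compressive acquisition. Let $y=\Phi x$ consist of $M$ Gaussian measurements of $x\in\mathbb R^N$, and let $H\neq0$ be a linear operator chosen independently of $\Phi$. We construct a linear map that, with high probability, converts $y$ into $m$ standard Gaussian measurements of $Hx$, exactly and for all $x$ at once. The number of measurements necessary and sufficient for this conversion is of order $\min\{N,\kappa+\rho m\}$, where
$$\kappa=N-\|H\|_*^2/\|H\|_F^2$$
and $\rho$ is a normalized peak power gain of $H$. When $\rho m=o(\kappa)$, there is a sharp threshold at $M=\kappa$, even if nonlinear processing is allowed. We extend the threshold to filters specified by convex tolerances. We also show that any matrix that realizes all permutations of the gains of $H$ needs at least $\kappa/(8\pi)$ rows.

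## I. Introduction

### A. Motivation

A compressive sensing (CS) system records $y=\Phi x$ before knowing what will be done with the signal. Davenport, Boufounos, and Baraniuk [1] showed that one useful operation can safely be postponed. Interference with known support can be removed by projecting $y$, and the restricted isometry property (RIP) survives on the remaining coordinates. They proposed extending this from projections to general filters.

Suppose, then, that we later wish we had measured $Hx$. The most we could ask for is a matrix $F$ with
$$F\Phi=GH, \tag{1}$$
where $G$ is a known matrix with $m$ rows and independent standard normal entries. Then $Fy$ is exactly what a second CS system would have recorded behind the filter $H$. Every guarantee for Gaussian measurements applies to it, with no assumption on $x$. This paper determines when (1) is possible.

### B. Applications

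A wideband receiver may need to weaken some channels, amplify others, or apply a convolution chosen after the samples were stored. Our results price each of these operations. For example, nulling $K_I$ interferers costs $K_I$ measurements, whereas halving their amplitudes costs about $K_I/4$ when $m\ll K_I\ll N$. A compressive filter can therefore act on more interferers than there are measurements.

In statistical terms, (1) converts $M$ regression samples with isotropic Gaussian design into $m$ samples with design covariance $H^TH$, without knowledge of the regression vector.

### C. Contrast to earlier work

The methods of [1], [2] null a subspace, which corresponds to gains of zero and one. Valsesia and Magli [3] obtain exact filtering identities from the algebraic structure of circulant sensing matrices. Here $H$ is arbitrary, and $\Phi$ shares no structure with it.

The closest mathematical work concerns projections of Gaussian point clouds. Montanari and Zhou [4] bound the Wasserstein distance of such projections from the normal law. In [5] they use incremental approximate message passing to produce laws of the form $\int(1+\phi_t)\,dB_t$ with $\mathbb E\phi_t^2\le M/N$; see also Huang, Sellke, and Sun [6]. Reading $1+\phi$ as a gain already suggests the location of our threshold, and we borrow the idea of summing adapted increments.

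The results of [4], [5] describe limiting empirical distributions, for fixed $m$ and with $M$ proportional to $N$. Filtering needs the joint law of the whole output matrix, for growing $m$ and for $M$ possibly far below $N$.

We also use Bolthausen's conditioning technique [7]. Like Reeves [8], we add auxiliary randomness to obtain an exactly Gaussian comparison process. Reeves bounds the distance from the iterates to that process. We choose our iterates so that the distance is zero with high probability.

### D. Contributions

For Gaussian $\Phi$ and a filter independent of $\Phi$: *(i)* we construct an exact solution of (1); *(ii)* we show that its measurement cost is optimal up to constants, and asymptotically optimal when $\rho m=o(\kappa)$; and *(iii)* we extend the leading term of the cost to convex tolerance specifications, including RIP-type requirements. Finally, *(iv)* we prove lower bounds for arbitrary measurement matrices that must support rotated or permuted versions of a filter.

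## II. Compressive Sensing

A matrix is *standard Gaussian* if its entries are independent $\mathcal N(0,1)$ variables. Unless stated otherwise, $\Phi$ is an $M\times N$ standard Gaussian matrix. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\mathcal R(\cdot)$ for the range. The letters $c,C$ denote positive constants.

A *filter* is a fixed nonzero matrix $H\in\mathbb R^{L\times N}$. Its *gains* $h=(h_1,\dots,h_N)$ are the eigenvalues of $(H^TH)^{1/2}$. Define
$$D(H)=\sum_j(h_j-1)^2,\qquad \kappa=N-\frac{\|h\|_1^2}{\|h\|^2},\qquad \rho=\left(\frac{\|h\|_\infty\|h\|_1}{\|h\|^2}\right)^2\ge1 .$$
Then $\kappa=\min_{\tau>0}D(\tau H)$, attained at $\tau=\|h\|_1/\|h\|^2$. We call $H$ *normalized* if this $\tau$ equals one. In that case
$$\|h\|_1=\|h\|^2=N-\kappa,\qquad D(H)=\kappa,\qquad \|H\|^2=\rho. \tag{2}$$

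We use three standard facts.

**Concentration** [9]. A 1-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le1$ and $\Pr(f\le\mathbb Ef-t)\le e^{-t^2/2}$ for $t\ge0$.

**Singular values** [10], [11]. Let $W$ be $n\times k$ standard Gaussian and let $\Delta$ be a fixed matrix. Each of
$$\sigma_{\min}(W)\ge\sqrt n-\sqrt k-t\quad(n\ge k),\qquad \|W\Delta\|\le\|\Delta\|_F+\|\Delta\|(\sqrt n+t) \tag{3}$$
fails with probability at most $e^{-t^2/2}$.

**Gordon's comparison** [10]. Let $(X_{ij})$ and $(Y_{ij})$ be finite centered Gaussian arrays with $\mathbb EX_{ij}X_{lk}\ge\mathbb EY_{ij}Y_{lk}$, and suppose equality holds whenever $i=l$. Then, for any constants $a_{ij}$, the variable $\min_i\max_j(X_{ij}-a_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}-a_{ij})$.

## III. Compressive Filtering

Take $H=\operatorname{diag}(h)$ for the moment. Suppose that from the rows of $\Phi$ we could extract blocks
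$$Z_1,\quad Z_2+Z_1(H-I),\quad\dots,\quad Z_\ell+Z_{\ell-1}(H-I),$$
with independent standard Gaussian $Z_i$. Their sum would be $(Z_1+\dots+Z_{\ell-1})H+Z_\ell$, which has the desired form except for its last term. The following lemma shows that such blocks can be extracted. Its cost is governed by the operator norm of all the shifts together, so the costs of successive shifts need not add.

Call a measurable map $B:\mathbb R^{r\times N}\to\mathbb R^{r\times N}$ *causal* if row $k$ of $B(Z)$ depends only on the first $k-1$ rows of $Z$.

**Lemma 1.** *Let $B$ be causal and $M\ge2r$. From $\Phi$ and independent randomness one can construct $U\in\mathbb R^{r\times M}$ with orthonormal rows, together with matrices $Z\in\mathbb R^{r\times N}$, $\Xi\in\mathbb R^{M\times r}$, and $\Gamma\in\mathbb R^{r\times r}$. Each of the last three is standard Gaussian, although they may be dependent, and*
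$$\sigma_{\min}(\Xi)>\|B(Z)\|+\|\Gamma\|\quad\Longrightarrow\quad U\Phi=Z+B(Z). \tag{4}$$

*Proof:* We may assume $N\ge r$. Otherwise, append independent Gaussian columns to $\Phi$, extend $B$ by zeros, and discard the extra columns at the end.

We build orthonormal vectors $u_1,\dots,u_r\in\mathbb R^M$ and $v_1,\dots,v_r\in\mathbb R^N$. Put
$$P_k=I-\sum_{i\le k}u_iu_i^T,\qquad Q_k=I-\sum_{i\le k}v_iv_i^T.$$
Each $\Gamma_{ik}$ is a fresh standard normal variable, drawn when it first appears. All choices follow fixed measurable rules. Step $k$ is as follows.

1. Compute row $b_k$ of $B(Z)$ from $z_1,\dots,z_{k-1}$. Choose $v_k$ so that $b_k\in\operatorname{span}(v_1,\dots,v_k)$.
2. Observe $\Phi v_k$ and set $\xi_k=P_{k-1}\Phi v_k+\sum_{i<k}\Gamma_{ik}u_i$.
3. Choose a unit vector $u_k\in\mathcal R(P_{k-1})$ with
$$\langle u_k,\xi_i\rangle=\langle b_k,v_i\rangle+\Gamma_{ki}\qquad(i\le k). \tag{5}$$
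If none exists, call the step unsuccessful and take any unit vector in $\mathcal R(P_{k-1})$.
4. Observe $\Phi^Tu_k$ and set $z_k=Q_k\Phi^Tu_k+\sum_{i\le k}\Gamma_{ki}v_i$.

Let $U,Z$ have rows $u_k^T,z_k^T$, and let $V,\Xi$ have columns $v_k,\xi_k$.

We first check the distributions, whether or not the steps succeed. Given the history before step $k$, the matrix $P_{k-1}\Phi Q_{k-1}$ is distributed as $P_{k-1}\Phi'Q_{k-1}$ for a fresh standard Gaussian $\Phi'$. This follows by induction. Each observation reveals one row or column of the unobserved block, in a basis determined by the history, and the rest of that block is independent of it.

Thus the two terms of $\xi_k$ are conditionally independent centered Gaussians, with covariances $P_{k-1}$ and $I-P_{k-1}$. Hence $\Xi$ is standard Gaussian. Given the history through item 3, $Q_k\Phi^Tu_k$ has law $\mathcal N(0,Q_k)$, regardless of $\Gamma_{k1},\dots,\Gamma_{kk}$. Therefore $z_k$ is $\mathcal N(0,I)$ given the history through item 2, and $Z$ is standard Gaussian. So is $\Gamma$, by construction.

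For $i\le k$ we have $\langle u_k,\Phi v_i\rangle=\langle u_k,\xi_i\rangle$, because $u_k\perp u_1,\dots,u_{i-1}$. A successful step therefore gives $\Phi^Tu_k=z_k+b_k$.

It remains to show that the inequality in (4) makes every step successful. Let $T=B(Z)V+\Gamma$. Let $T_k$ be its leading $k\times k$ block, with last row $t^T$, and let $\Xi_k$ consist of the first $k$ columns of $\Xi$.

Suppose the first $k-1$ steps succeeded. Then $\langle u_j,\xi_i\rangle=T_{ji}$ for all $j<k$ and $i\le k$. For $i\le j$ this is (5). For $i>j$ it follows from item 2 and $\langle b_j,v_i\rangle=0$. Consequently $W=P_{k-1}\Xi_k$ satisfies
$$W^TW=\Xi_k^T\Xi_k-T_k^TT_k+tt^T\succ tt^T,$$
since $\sigma_{\min}(\Xi_k)\ge\sigma_{\min}(\Xi)>\|T\|\ge\|T_k\|$.

The vector $w=W(W^TW)^{-1}t$ thus has norm less than one, lies in $\mathcal R(P_{k-1})$, and satisfies $\Xi_k^Tw=t$. Since $2k-1<M$, some nonzero vector is orthogonal to $u_1,\dots,u_{k-1},\xi_1,\dots,\xi_k$. Adding a suitable multiple of it to $w$ gives a unit solution of (5). ∎

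To reach every filter, we must also deal with the leftover block $Z_\ell$. We make it small by geometric weighting. Gains below the resulting floor are first nulled by the projection of [1] and then restored separately.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $H$ be a fixed filter, $m\ge1$, $0<\varepsilon\le1$, and*
$$M\ge(1+\varepsilon)D(H)+C\varepsilon^{-4}\max\{1,\|H\|^2\}\,m. \tag{6}$$
*From a standard Gaussian $\Phi$ and independent randomness one can construct $F\in\mathbb R^{m\times M}$ with orthonormal rows and a standard Gaussian $G\in\mathbb R^{m\times L}$ such that*
$$\Pr(F\Phi=GH)\ge1-e^{-m/\varepsilon^3}.$$

*Proof:* It suffices to construct $F$ and a matrix $X$ with independent $\mathcal N(0,H^TH)$ rows such that $F\Phi=X$ with the stated probability. Indeed, with an independent standard Gaussian $G'$, the matrix
$$G=XH^\dagger+G'(I-HH^\dagger)$$
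is standard Gaussian and satisfies $GH=X$. By rotational invariance we may thus assume $H=\operatorname{diag}(h)$.

Write $D=D(H)$ and $\lambda=\max\{1,\|H\|^2\}$, and set
$$\theta=\varepsilon/14,\qquad q=1-\theta,\qquad \ell=\lceil2\theta^{-3}\rceil,\qquad r=\ell m.$$
Since $q^{-7}\le1+\varepsilon$, taking $C=300\cdot14^4$ gives
$$M\ge q^{-7}D+100\lambda r/\theta. \tag{7}$$

*Choosing the floor.* Let $s(\gamma)=\sum_{h_j\le\gamma}h_j^2/\gamma^2$. Summing a geometric series for each $j$ gives
$$\sum_{i\ge0}s(\theta2^{-i})\le\tfrac43\,\#\{j:h_j\le\theta\}\le\tfrac43q^{-2}D\le2D.$$
Hence $s(\gamma)\le\theta^2D$ for some $\gamma=\theta2^{-i}$ with $0\le i\le2\theta^{-2}$. Fix this $\gamma$. Put $J=\{j:h_j\le\gamma\}$ and $D'=\sum_{j\notin J}(h_j-1)^2$. Then
$$\|h_J\|\le\gamma\theta\sqrt D,\qquad |J|\le q^{-2}(D-D'). \tag{8}$$
If $J$ or $J^c$ is empty, the corresponding columns and estimates below are omitted.

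Since $\theta\le1/14$,
$$q^{\ell-1}\le e^{\theta-2\theta^{-2}}\le(\theta/2)\,2^{-2\theta^{-2}}\le\gamma/2.$$
Choose positive weights $c_i=c_1q^{i-1}$ for $1\le i\le\ell$, with $\sum_{i=1}^{\ell-1}c_i^2=1-\gamma^2$. Then $c_\ell\le\gamma/2$. Put $c_0=(\gamma^2-c_\ell^2)^{1/2}\ge\gamma/2$, so that $\sum_{i=0}^\ell c_i^2=1$.

Let $M'=M-|J|-m$. By (7) and (8),
$$M'\ge q^{-7}D'+99\lambda r/\theta. \tag{9}$$
The submatrix $\Phi_J$ has full column rank almost surely. Using only $\Phi_J$, choose an orthonormal basis of $\mathcal R(\Phi_J)^\perp$. Let $O_0$ have $m$ of these vectors as its rows, and let $O_1$ have the other $M'$.

*Small gains.* Draw an independent standard Gaussian $G_J\in\mathbb R^{m\times|J|}$ and set
$$X_J=G_J\operatorname{diag}(h_J),\qquad A=c_0^{-1}X_J\Phi_J^\dagger.$$
If $\|A\|\le1$, put $F_0=A+(I-AA^T)^{1/2}O_0$. Otherwise put $F_0=O_0$. The rows of $A$ lie in $\mathcal R(\Phi_J)$, so in both cases $F_0F_0^T=I$ and $F_0O_1^T=0$. In the first case, $c_0F_0\Phi_J=X_J$.

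*Remaining gains.* For $j\notin J$ define
$$\tilde h_j=\left(\frac{h_j^2-\gamma^2}{1-\gamma^2}\right)^{1/2},\qquad \tilde H=\operatorname{diag}(\tilde h_j),\qquad \Delta=(\tilde H-I)/q.$$
Because $\tilde h_j+1\ge h_j-\gamma+1\ge(1-\gamma)(h_j+1)$,
$$|\tilde h_j-1|=\frac{|h_j-1|(h_j+1)}{(1-\gamma^2)(\tilde h_j+1)}\le q^{-2}|h_j-1|.$$
Thus $\|\Delta\|_F\le q^{-3}\sqrt{D'}$ and $\|\Delta\|\le2\sqrt\lambda$.

Given $(\Phi_J,X_J)$, the matrices $W=F_0\Phi_{J^c}$ and $O_1\Phi_{J^c}$ are independent and standard Gaussian. Apply Lemma 1 to the latter, which has $M'\ge2r$ rows. Split $Z$ into blocks $Z_1,\dots,Z_\ell$ of $m$ rows, and use the causal map whose blocks are
$$0,\ Z_1\Delta,\ \dots,\ Z_{\ell-1}\Delta.$$
Split the resulting $U$ in the same way, and define
$$F=c_0F_0+\sum_{i=1}^\ell c_iU_iO_1,\qquad X_{J^c}=c_0W+c_\ell Z_\ell+\sum_{i=1}^{\ell-1}c_iZ_i\tilde H.$$

The blocks $F_0,U_1O_1,\dots,U_\ell O_1$ together have orthonormal rows, so $FF^T=I$. The matrices $X_J$, $W$, and $Z$ are independent. Hence $X$ has independent centered Gaussian entries. Their variance in column $j\notin J$ is $\gamma^2+(1-\gamma^2)\tilde h_j^2=h_j^2$, and it is $h_j^2$ on $J$ by construction.

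We have $O_1\Phi_J=0$ and $c_iI+c_{i+1}\Delta=c_i\tilde H$ for $1\le i<\ell$. Therefore $F\Phi=X$ whenever $\|A\|\le1$ and the inequality in (4) holds.

*Probability of success.* Apply (3) five times with $t=\sqrt r$, using (8) and $m\le r$. Outside an event of probability $5e^{-r/2}\le e^{-m/\varepsilon^3}$,
$$\begin{aligned}
\sigma_{\min}(\Phi_J)&\ge\sqrt M-q^{-1}\sqrt D-\sqrt r,& \|X_J\|&\le\gamma(\theta\sqrt D+2\sqrt r),\\
\sigma_{\min}(\Xi)&\ge\sqrt{M'}-2\sqrt r,& \|\Gamma\|&\le3\sqrt r,
\end{aligned}$$
$$\|B(Z)\|\le\|Z\Delta\|\le q^{-3}\sqrt{D'}+4\sqrt{\lambda r}.$$
The inequality $(a+b)^2\le a^2/q+b^2/\theta$, together with (7) and (9), gives
$$\sqrt M\ge q^{-3}\sqrt D+10\sqrt r,\qquad \sqrt{M'}>q^{-3}\sqrt{D'}+9\sqrt{\lambda r}.$$
The second bound yields the inequality in (4). Since $q^{-3}\ge q^{-1}+2\theta$, the first yields $\sigma_{\min}(\Phi_J)\ge2\|X_J\|/\gamma$, and hence $\|A\|\le1$. ∎

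In exact arithmetic, the construction uses polynomially many Gaussian draws and standard matrix operations. Since $F$ has orthonormal rows, it is an orthogonal projection written in a basis of its range. Projections of the measurements thus suffice to implement arbitrary filters on the signal.

Measurement noise is also preserved. Suppose $y=\Phi x+e$, with independent $e\sim\mathcal N(0,\sigma^2I_M)$. On the event of success,
$$Fy=G(Hx)+Fe\qquad\text{for every }x,$$
and $Fe\sim\mathcal N(0,\sigma^2I_m)$ is independent of $G$.

## IV. Limits of Compressive Filtering

The lower bounds rest on a form of Gordon's escape argument [12]; compare the outer bound in [4]. Throughout this section, $g\sim\mathcal N(0,I_N)$.

**Lemma 2.** *Let $S\subset\mathbb R^N$ be closed and nonempty, and suppose $\mathbb E\operatorname{dist}(g,S)^2\ge d\ge0$. Then*
$$\Pr\big(\Phi^Tu\in S\text{ for some unit }u\big)\le\exp\!\big(-\tfrac12(\sqrt d-\sqrt M-1)_+^2\big).$$

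*Proof:* Take $\Phi$, $g$, $g'\sim\mathcal N(0,I_M)$, and $\zeta\sim\mathcal N(0,1)$ independent. For unit $u,v$ and $z\in S$, put
$$X_{(u,z),v}=u^T\Phi v+\zeta,\qquad Y_{(u,z),v}=\langle g',u\rangle+\langle g,v\rangle.$$
Their covariances differ by $(1-\langle u,u'\rangle)(1-\langle v,v'\rangle)$, which is nonnegative and vanishes when $u=u'$. Apply Gordon's comparison with shifts $\langle z,v\rangle$, first on finite subsets and then by approximation. For $f(\Phi)=\min_{\|u\|=1}\operatorname{dist}(\Phi^Tu,S)$, this gives
$$\mathbb Ef\ge\mathbb E\operatorname{dist}(g,S)-\mathbb E\|g'\|\ge\sqrt d-1-\sqrt M.$$
The last step uses $\operatorname{Var}\operatorname{dist}(g,S)\le1$. Since $f$ is 1-Lipschitz, concentration bounds $\Pr(f=0)$ as claimed. ∎

We estimate distances with an inequality familiar from the Wasserstein distance between Gaussians [13]. For $H\succeq0$ and $z\in\mathcal R(H)$, we have $2\langle z,g\rangle\le z^TH^\dagger z+g^THg$. Hence
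$$\|z-g\|^2\ge z^T(I-H^\dagger)z+g^T(I-H)g. \tag{10}$$

### A. Exact filtering

Fix $0<p<1$. Let $M_p(H,m)$ be the least $M$ for which standard Gaussian matrices $\Phi\in\mathbb R^{M\times N}$ and $G\in\mathbb R^{m\times L}$ can be coupled so that, with probability at least $p$, some function $\psi$ satisfies $\psi(\Phi x)=GHx$ for all $x$. The function may be nonlinear and may depend on both matrices.

**Theorem 2.** *For every filter $H$ and every $m\ge1$, with constants depending only on $p$,*
$$c\min\{N,\kappa+\rho m\}\le M_p(H,m)\le C\min\{N,\kappa+\rho m\}, \tag{11}$$
$$\kappa-C\sqrt{\rho\kappa}\le M_p(H,m)\le\kappa+C\big(\kappa^{4/5}(\rho m)^{1/5}+\rho m\big). \tag{12}$$
*In particular, $M_p(H,m)/\kappa\to1$ for every fixed $p$ whenever $\rho m/\kappa\to0$.*

*Proof:* Scaling does not change $M_p$, so normalize $H$ as in (2). Apply Theorem 1 with $m+\lceil\log\frac1{1-p}\rceil$ output rows, and discard the extra rows. The choice $\varepsilon=\min\{1,(\rho m/\kappa)^{1/5}\}$, with $\varepsilon=1$ if $\kappa=0$, proves the upper bound in (12). A square $\Phi$ is almost surely invertible, so $M_p\le N$. The upper bound in (11) follows.

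For the lower bounds, the existence of $\psi$ implies $\ker\Phi\subset\ker GH$. Equivalently, the rows of $GH$ lie in $E=\mathcal R(\Phi^T)$. Only the law of $GH$ matters, so we may take $H=\operatorname{diag}(h)$ with $h_1^2=\rho$.

For nonzero $A\succeq0$ and $a>0$, Markov's inequality gives
$$\Pr(g^TAg\le a\operatorname{tr}A)\le e^{1/2}\,\mathbb Ee^{-g^TAg/(2a\operatorname{tr}A)}\le e^{1/2}(1+1/a)^{-1/2}.$$
Fix $a=p^2/(16e)$, so that this is at most $p/4$.

Write the first row of $GH$ as $z=Hw$. The variable $w^T(H-H^2)w$ has mean zero and variance $2\|H-H^2\|_F^2\le2\rho\kappa$. By Chebyshev's inequality and the preceding bound, with probability at least $1-p/2$,
$$\|z\|^2>a(N-\kappa),\qquad z^TH^\dagger z-\|z\|^2\le\sqrt{8\rho\kappa/p}.$$
Thus, with probability at least $p/2$, the space $E$ contains a nonzero point of the cone
$$S=\{z\in\mathcal R(H):z^TH^\dagger z\le(1+\eta)\|z\|^2\},\qquad \eta=\frac{\sqrt{8\rho\kappa/p}}{a(N-\kappa)}.$$
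After rescaling, this point is $\Phi^Tu$ for a unit $u$. Applying (10) with $(1+\eta)H$ in place of $H$ gives
$$\mathbb E\operatorname{dist}(g,S)^2\ge d:=\big(\kappa-a^{-1}\sqrt{8\rho\kappa/p}\big)_+.$$
Lemma 2 now gives $\sqrt M\ge\sqrt d-1-\sqrt{2\log(2/p)}$. Since $d\le\kappa$ and $\rho\ge1$, the lower bound in (12) follows.

Next let $w$ be the first column of $G$, and put $z=HG^Tw/\|w\|$. This vector lies in the row space of $GH$. It satisfies $z_1^2=\rho\|w\|^2$ and $\mathbb E\sum_{j>1}z_j^2\le N$. Hence, with probability at least $p/2$,
$$z\in E,\qquad z_1^2\ge a\rho m,\qquad \sum_{j>1}z_j^2\le4N/p.$$
Let $\Pi_E$ be the orthogonal projection onto $E$. Rotational invariance gives
$$\frac MN\ge\mathbb E\|\Pi_Ee_1\|^2\ge\frac p2\cdot\frac{a\rho m}{a\rho m+4N/p}.$$
So $M\ge c\min\{N,\rho m\}$. If $\kappa\ge4C^2\rho$, with $C$ from (12), we also have $M\ge\kappa/2$. Otherwise $\kappa+\rho m\le(4C^2+1)\rho m$. In both cases (11) follows. ∎

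### B. Filters with tolerances

One might hope that the cost comes only from insisting on a Gaussian output. We now show that the same distance governs requirements on output energy alone.

A *specification* is a nonempty closed convex set $\mathcal C$ of positive semidefinite $N\times N$ matrices. A matrix $F$, with any number of rows, *meets* $\mathcal C$ if $\|F\|_F=1$ and $(F\Phi)^TF\Phi\in\mathcal C$. The normalization fixes the output noise power, and a cone $\mathcal C$ leaves the overall gain free. Every consistent family of upper and lower bounds on the energies $\|F\Phi x\|^2$ is a specification. Define
$$D(\mathcal C)=\min_{\Sigma\in\mathcal C}\|\Sigma^{1/2}-I\|_F^2,$$
and let $\Sigma_*$ be a minimizer.

**Theorem 3.** *Fix a specification $\mathcal C$, and let $\Phi$ be standard Gaussian.*

*(i) The probability that some $F$ meets $\mathcal C$ is at most*
$$\exp\!\big(-\tfrac12(\sqrt{D(\mathcal C)}-\sqrt M-1)_+^2\big).$$

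*(ii) Let $\mathcal T$ be a fixed union of $n$ subspaces of dimension at most $K$, where $K\ge1$. Let $0<\varepsilon,\delta<1$, and suppose that, for a sufficiently large absolute constant $C$,*
$$M\ge(1+\varepsilon)D(\mathcal C)+C\varepsilon^{-4}\delta^{-2}\max\{1,\|\Sigma_*\|\}(K+\log n).$$
*With probability at least $1-3e^{-K}/n$, some $F$ with $\|F\|_F=1$ satisfies*
$$(1-\delta)x^T\Sigma_*x\le\|F\Phi x\|^2\le(1+\delta)x^T\Sigma_*x\qquad(x\in\mathcal T).$$

*Proof:* (i) For $\eta>0$, let $H^2$, with $H\succ0$, minimize $\operatorname{tr}\Sigma-2\operatorname{tr}\Sigma^{1/2}+N$ over $\mathcal C+\eta I$. The gradient there is $A=I-H^{-1}$, and $\operatorname{tr}A\le N$. First-order optimality gives
$$\operatorname{tr}(A\Sigma)\ge\beta:=\operatorname{tr}(H^2-H)-\eta N\qquad(\Sigma\in\mathcal C).$$
If $F$ meets $\mathcal C$, then $\operatorname{tr}(A\Phi^TF^TF\Phi)$ is a convex combination of the numbers $u^T\Phi A\Phi^Tu$, where $u$ ranges over the normalized nonzero rows of $F$. Some $\Phi^Tu$ therefore lies in $S=\{z:z^TAz\ge\beta\}$.

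We may assume that $S$ is nonempty. By (10),
$$\mathbb E\operatorname{dist}(g,S)^2\ge\beta+\operatorname{tr}(I-H)=\|H-I\|_F^2-\eta N.$$
Since $\|(\Sigma+\eta I)^{1/2}-\Sigma^{1/2}\|_F\le\sqrt{\eta N}$, we have $\|H-I\|_F\ge\sqrt{D(\mathcal C)}-\sqrt{\eta N}$. Apply Lemma 2 and let $\eta\to0$.

(ii) Apply Theorem 1 with $H=\Sigma_*^{1/2}$ and $m=\lceil144\delta^{-2}(K+\log n)\rceil$, and divide $F$ by $\sqrt m$. (Its proof also covers $H=0$.) The set $H\mathcal T$ is a union of $n$ subspaces of dimension at most $K$. By (3) with $t=\delta\sqrt m/6$, the matrix $G/\sqrt m$ preserves squared norms on all of them within $1\pm\delta$, except with probability $2ne^{-\delta^2m/72}\le2e^{-K}/n$. Theorem 1 fails with probability at most $e^{-m}\le e^{-K}/n$. ∎

We apply this to the RIP formulation of [1]. Let $H=\operatorname{diag}(h)$ and $R\ge1$. Say that $F$ *realizes $h$ with distortion $R$ on $K$-sparse signals* if
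$$\|Hx\|\le\|F\Phi x\|\le R\|Hx\|\qquad(\|x\|_0\le K). \tag{13}$$
Coordinates with $h_j=0$ are then nulled exactly. Define the closed convex cone and its cost
$$\mathcal K=\{h':\tau h\le h'\le R\tau h\text{ for some }\tau\ge0\},\qquad \kappa_R=\operatorname{dist}(\mathbf 1,\mathcal K)^2,$$
where the inequalities are entrywise. Note that $\kappa_1=\kappa$. The projection $h^*$ of $\mathbf 1$ onto $\mathcal K$ is orthogonal to $\mathbf 1-h^*$, so
$$\|h^*\|_1=\|h^*\|^2=N-\kappa_R>0. \tag{14}$$
Thus $h^*$ is normalized, and the definition of $\rho$ gives $1\le\|h^*\|_\infty^2\le R^4\rho$.

Take $\mathcal C=\{\Sigma\succeq0:(\sqrt{\Sigma_{jj}})_j\in\mathcal K\}$. Squaring the defining inequalities shows that this is a closed convex cone. Since $\|\Sigma^{1/2}-I\|_F^2\ge\sum_j(\sqrt{\Sigma_{jj}}-1)^2$, we have $D(\mathcal C)=\kappa_R$, attained at $\operatorname{diag}(h^*)^2$.

By Theorem 3, the probability that any $F$ satisfies (13), even for $K=1$, is at most
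$$\exp\!\big(-\tfrac12(\sqrt{\kappa_R}-\sqrt M-1)_+^2\big). \tag{15}$$
Conversely, part (ii) with $n=\binom NK$ achieves distortion $R\sqrt{(1+\delta)/(1-\delta)}$ once
$$M\ge(1+\varepsilon)\kappa_R+C\varepsilon^{-4}\delta^{-2}R^4\rho\,K\log(eN/K).$$

### C. Arbitrary measurement matrices

A matrix designed for one filter can simply have that filter built in. The next result shows that general-purpose matrices cannot avoid the cost $\kappa_R$.

**Theorem 4.** *Let $\Phi$ be any fixed $M\times N$ matrix with $N\ge2$. Fix a nonzero gain vector $h$ and $R\ge1$.*

*(i) For a uniformly random orthogonal matrix $\Psi$, the probability that some $F$ satisfies $h_j\le\|F\Phi\Psi e_j\|\le Rh_j$ for all $j$ is at most (15).*

*(ii) Suppose that, for a fraction $p$ of the permutations $\sigma$, some $F$ satisfies $h_{\sigma(j)}\le\|F\Phi e_j\|\le Rh_{\sigma(j)}$ for all $j$. Then*
$$M\ge\frac{p^2\kappa_R}{8\pi R^4}.$$

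*Proof:* (i) The event depends only on the row space of $\Phi\Psi$. This is distributed as the row space of a Gaussian matrix with $\operatorname{rank}\Phi\le M$ rows.

(ii) Let $d=\mathbf 1-h^*$. The projection property and (14) give $\langle d,h'\rangle\le0$ for $h'\in\mathcal K$, and $\sum_jd_j=\|d\|^2=\kappa_R$. Hence $b=(\kappa_R/N)\mathbf 1-d$ satisfies
$$\sum_jb_j=0,\qquad \|b\|^2=\kappa_R(N-\kappa_R)/N.$$
Every nonzero $h'\in\mathcal K$ has $\|h'\|_1/\|h'\|\ge R^{-2}\|h^*\|_1/\|h^*\|$. Therefore
$$\langle b,h'\rangle\ge\frac{\kappa_R}N\|h'\|_1\ge\alpha\|h'\|,\qquad \alpha=\frac{\kappa_R\sqrt{N-\kappa_R}}{NR^2}. \tag{16}$$

With $E=\mathcal R(\Phi^T)$, define the nonnegative, convex, positively homogeneous function
$$\Lambda(a)=\sup_{z\in E,\ \|z\|\le1}\sum_ja_j|z_j|.$$
Suppose $F$ works for $\sigma$, and let $z=\Phi^TF^Tw$ for a standard Gaussian vector $w$. Then $\mathbb E|z_j|=\sqrt{2/\pi}\,\|F\Phi e_j\|$ and $\mathbb E\|z\|\le\|F\Phi\|_F$. Write $b_\sigma=(b_{\sigma(j)})_j$. Taking expectations in $\sum_jb_{\sigma(j)}|z_j|\le\Lambda(b_\sigma)\|z\|$ and using (16) gives $\Lambda(b_\sigma)\ge\sqrt{2/\pi}\,\alpha$. For a uniform permutation, then,
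$$\mathbb E\Lambda(b_\sigma)\ge p\sqrt{2/\pi}\,\alpha. \tag{17}$$

For an upper bound, draw independent uniform indices $I_1,\dots,I_N\in\{1,\dots,N\}$. For each value that occurs, choose one of its positions $j$ uniformly and set $\sigma(j)=I_j$. Match the remaining positions and values uniformly.

By symmetry, $\sigma$ is uniform. Given $\sigma$, the index $I_j$ equals $\sigma(j)$ with probability $1-(1-1/N)^N$, and is otherwise uniform on the other values. Since $\sum_jb_j=0$,
$$\mathbb E[b_{I_j}\mid\sigma]=\big(1-(1-1/N)^{N-1}\big)b_{\sigma(j)},$$
and the coefficient is at least $1/2$.

Let $s_j$ be independent random signs. Jensen's inequality and symmetrization each cost a factor of two. The contraction principle [9, Theorem 11.6] states that $\mathbb E\sup_t\sum_js_j\varphi_j(t_j)\le\mathbb E\sup_t\sum_js_jt_j$ for 1-Lipschitz functions $\varphi_j$ vanishing at zero, with $t$ ranging over a bounded set. It removes the absolute values, giving
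$$\mathbb E\Lambda(b_\sigma)\le4\,\mathbb E\Lambda\big((s_jb_{I_j})_j\big)\le4\,\mathbb E\big\|\Pi_E(s_jb_{I_j})_j\big\|\le4\|b\|\sqrt{M/N}.$$
Comparison with (17) proves the claim. ∎

## V. Examples

We evaluate Theorem 2 for three kinds of filter.

1) **Attenuation.** Give $K_I<N$ coordinates the gain $a\in[0,1]$, and give the rest gain one. Then
$$\kappa=\frac{K_I(N-K_I)(1-a)^2}{N-K_I+a^2K_I}.$$
For $m\ll K_I\ll N$, the threshold is asymptotic to $(1-a)^2K_I$. The case $a=0$ is the cancellation problem of [1].

2) **Convolution.** Let $H$ be circular convolution with a fixed nonzero finite sequence whose frequency response is $\hat h$. Then $\rho$ stays bounded as $N\to\infty$. For $m=o(N)$, the critical sampling ratio $M/N$ tends to
$$1-\frac{\big(\int_0^{2\pi}|\hat h|\big)^2}{2\pi\int_0^{2\pi}|\hat h|^2}.$$
This equals $1-8/\pi^2\approx0.189$ for the first difference and $1/3$ for the second difference.

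3) **Amplification.** Give one coordinate the gain $\beta\in[1,\sqrt N]$, and give the rest gain one. Then $\kappa\le\beta^2$ and $\beta^2/4\le\rho\le\beta^2$, so the cost is of order $\min\{N,\beta^2m\}$. Amplifying even one coordinate multiplies the number of measurements required.

## VI. Discussion

Gaussian acquisition allows any linear filter to be chosen after sampling. Two numbers computed from the filter's gains determine the cost up to constants. When $\kappa$ dominates, it is the exact leading term.

Several questions remain. The constant in (6) is large and has not been optimized, and we have not found the sharp constant when $\rho m$ is comparable to or larger than $\kappa$. Theorem 1 treats a filter independent of $\Phi$. A union bound covers a finite library of filters, but not all filters at once. Finally, the construction relies on Gaussian conditioning. It remains open whether the threshold for (13) is also attained by random sign matrices or by structured systems such as the random demodulator.
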